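\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Cost of the Backward Step in\\ Extended Regularized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the backward step size affects the convergence of the extended regularized dual averaging (XRDA) method of Siegel and Xu. Their bound is of order $N^{-1/2}$ and does not involve the backward step. Under the same assumptions on the problem, we prove a bound for the last iterate which recovers this rate and improves with the growth of the objective. For growth of order $p>1$ and a backward step of size $\Gamma$, the optimal worst-case error of XRDA is of order $N^{-p/(2p-2)}+\Gamma/N$; the lower bound covers all parameter choices, including adaptive ones. We also show that regularized dual averaging (RDA) cannot do better than $N^{-p/(2p-1)}$, however it is tuned. Thus, under quadratic growth, XRDA with a fixed backward step has error $O(1/N)$, while the worst-case error of RDA is $\Omega(N^{-2/3})$.
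\end{abstract}

\section{Introduction}
Many learning problems ask for a minimizer of $f=F+G$, where the convex loss $F$ is known through sampled subgradients and the convex regularizer $G$ enforces a structure such as sparsity. A first-order method creates this structure in its backward (proximal) step, and it does so reliably only when that step is large compared with the noise. In this paper we ask how much accuracy must be given up in exchange for a large backward step.

We first describe the methods in Euclidean form. Given sampled subgradients $g_n$ of $F$ at $x_n$, the XRDA iteration of Siegel and Xu \cite{SX} is
\begin{equation}\label{intro}
\begin{split}
x_{n+\frac12}&=(1-\mu_n)x_{n-\frac12}+\mu_nx_n-s_ng_n,\\
x_{n+1}&=\arg\min_x\Big(\gamma_{n+1}G(x)+\tfrac12\|x-x_{n+\frac12}\|^2\Big),\qquad \gamma_{n+1}=(1-\mu_n)\gamma_n+s_n .
\end{split}
\end{equation}
Taking $\mu_n=1$ gives forward-backward stochastic gradient descent, whose backward step tends to zero with $s_n$. Taking $\mu_n=0$ gives Xiao's RDA method \cite{Xiao}, the composite version of dual averaging \cite{Nes}, whose backward step is the sum of all the forward steps. Intermediate choices hold $\gamma_n$ near a prescribed value $\Gamma$.

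The main theorem of \cite{SX} bounds the error of the averaged and the best iterate by $O(MR/\sqrt N)$, where $M$ bounds the samples and $R$ bounds the initial distance to a minimizer. The bound is the same for all $\mu_n$, and no choice of parameters makes it smaller in order. Yet the experiments in \cite{SX} show a bounded backward step converging much faster than RDA.

A difference does appear once the growth of $f$ is taken into account. Suppose that $f-\min f$ is at least $\kappa r^p$ at distance $r\le R$ from the minimizers, where $p>1$, and put
\begin{equation}\label{EN}
\cE_N=\kappa^{-\frac1{p-1}}\Big(\frac{M^2}{N}\Big)^{\beta},\qquad \beta=\frac{p}{2p-2}.
\end{equation}
This is the optimal black-box rate \cite{JN,RS}. We prove that the best worst-case error of XRDA, among runs whose final backward step is at least $\Gamma$, has the exact order
\begin{equation}\label{tradeoff}
\cE_N+\frac{\Gamma M^2}{N}.
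\end{equation}
The upper bound holds for the last iterate, which is the point that carries the structure. It follows from a general estimate that assumes no growth, and no smoothness, strong convexity or uniqueness of the minimizer. We also prove that RDA is polynomially slower than $\cE_N$ for every $p>1$.

Rates faster than $N^{-1/2}$ are known in several neighboring settings. RDA attains them when $G$ is strongly convex \cite{Xiao} or $F$ is a least-squares loss \cite{FB}. Multistage methods attain them under convexity or growth conditions by restarting from an averaged or auxiliary point \cite{JN,CLP,XLY,LZ}; our stages of geometrically decreasing step size are modeled on those of Juditsky and Nesterov \cite{JN}. For $\mu_n=1$ there are sharp last-iterate bounds \cite{JNN,ZG,LiuZhou,CR}. The normal map method of Qiu, Jiang and Milzarek \cite{QJM} is \eqref{intro} with constant $\gamma_n$. They show that, for smooth $F$, it converges and identifies the active manifold, as RDA does \cite{LW}. To our knowledge, neither the term $\Gamma M^2/N$ in \eqref{tradeoff}, as an upper or a lower bound, nor the separation from RDA was previously known.

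Section \ref{setup} fixes the setting. Section \ref{basic} adapts two standard estimates to XRDA. Section \ref{main} contains the convergence theorem, and Section \ref{lower} contains the matching lower bound and the comparison with RDA. We close with some limitations and open questions.

\section{Notation and Setup}\label{setup}
We work in the mirror descent framework of \cite{SX}. Let $A$ be a closed convex subset of a separable Banach space $V$. The mirror function $\phi$ is convex on $A$ and differentiable on the interior $A^o$, and its Bregman distance satisfies
\[
D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle\ge\tfrac12\|u-x\|^2 .
\]
A general modulus of convexity $\sigma$ is handled by rescaling the norm, which replaces $M^2$ by $M^2/\sigma$.

The function $F$ is convex and finite on $A$, and $G$ is proper, convex and lower semicontinuous. We assume that $f=F+G$ attains a finite minimum $f^*$ on $A$. The samples are $g_n=g(x_n,\xi_n)$ with $\xi_n$ i.i.d., where
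\[
\|g(x,\xi)\|_{V^*}\le M,\qquad \E_\xi\, g(x,\xi)\in\partial F(x)\qquad(x\in A).
\]
In particular, $F$ is $M$-Lipschitz. We write $\cF_n=\sigma(\xi_1,\dots,\xi_{n-1})$, $\zeta_n=g_n-\E(g_n\mid\cF_n)$ and $\Delta_n=f(x_n)-f^*$.

The parameters of XRDA are $s_n>0$, $\mu_n\in[0,1]$ and a nondecreasing sequence $\alpha_n>0$. Starting from $x_1\in A^o$, $\gamma_1=0$ and $h_1=0$, the method sets $\gamma_{n+1}=(1-\mu_n)\gamma_n+s_n$ and finds $x_{n+1}\in A^o$ and $h_{n+1}\in\partial G(x_{n+1})$ with
\begin{equation}\label{xrda}
\alpha_{n+1}\big(\nabla\phi(x_{n+1})-\nabla\phi(x_1)\big)+\gamma_{n+1}h_{n+1}
=\alpha_n\big(\nabla\phi(x_n)-\nabla\phi(x_1)\big)+(1-\mu_n)\gamma_nh_n-s_ng_n .
\end{equation}
This is a backward step of size $\gamma_{n+1}/\alpha_{n+1}$, and as in \cite{SX} we assume that it can be solved. RDA is the case $\mu_n=0$. In Sections \ref{basic} and \ref{main} the parameters are deterministic and $\alpha_n=1$. The lower bounds allow all parameters.

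We measure the distance to optimality in one of two ways.
\begin{itemize}
\item In the \emph{Euclidean case}, $A=V$ is a Hilbert space and $\phi=\frac12\|\cdot\|^2$; constraints are included in $G$. We let $Z$ be the set of all minimizers and $d(x)=\operatorname{dist}(x,Z)$.
\item In the \emph{general case}, we fix a minimizer $x^*$ and let $Z=\{x^*\}$ and $d(x)=\sqrt{2D_\phi(x^*,x)}$.
\end{itemize}
In both cases $z_n$ is the point of $Z$ nearest to $x_n$, and $R>0$ is an upper bound for $d(x_1)$. The growth function of the problem is
\[
\psi(r)=\inf\{f(x)-f^*:\ x\in A^o,\ d(x)\ge r\}\in[0,\infty].
\]
It is nondecreasing, and it may vanish identically. We say that $f$ has \emph{growth of order $p$} if
\begin{equation}\label{growth}
\psi(r)\ge\kappa r^p\qquad(0<r\le R).
\end{equation}
By monotonicity, such a bound for small $r$ implies \eqref{growth} with a smaller $\kappa$. For example, $\ell^1$-regularized logistic regression has growth of order $2$; see \cite{DL}.

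We call the sequence $\mu_n$ \emph{$\Gamma$-admissible} if, for all $n$,
\[
\gamma_{n+1}\le\Gamma+s_n\quad\text{(Euclidean case)},\qquad\qquad \mu_{n+1}\ge\frac{s_n}{\Gamma+s_n}\quad\text{(general case)}.
\]
A choice which works in both cases, and is close to the one used in the experiments of \cite{SX}, is
\begin{equation}\label{rule}
\mu_{n+1}=\frac{s_n}{\Gamma+s_n}.
\end{equation}
Indeed, induction then gives $\Gamma-(1-\mu_{n+1})\gamma_{n+1}=\Gamma\prod_{i\le n}(1+s_i/\Gamma)^{-1}$. Hence $\gamma_{n+1}\le\Gamma+s_n$ for all $n$, and
\begin{equation}\label{gammalow}
\gamma_{n+1}\ge\Gamma/2\quad\text{as soon as}\quad s_1+\dots+s_n\ge\Gamma .
\end{equation}

The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants depending only on $p$. They may change from line to line.

\section{Dual Averaging Estimates and the Last Iterate}\label{basic}
Dual averaging can be analyzed through the Bregman distance of $\phi+\gamma_nG$; see, for instance, \cite{FB,JKM}. For $u\in A$ with $G(u)<\infty$, define
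\[
B_n(u)=\gamma_n\big(G(u)-G(x_n)-\langle h_n,u-x_n\rangle\big),\qquad W_n(u)=D_\phi(u,x_n)+B_n(u),
\]
with $B_1=0$. Both functions are convex and nonnegative, and for $n\ge2$ they vanish at $x_n$. The following is a one-step form of the estimate in \cite{SX}. We keep the term $\mu_nB_n(u)$, which is discarded there and which distinguishes XRDA from RDA.

\begin{lemma}\label{onestep}
Let $e_n(u)=2M^2s_n^2+s_n\langle\zeta_n,u-x_n\rangle$. Then
\[
s_n\big(f(x_{n+1})-f(u)\big)+W_{n+1}(u)\le W_n(u)-\mu_nB_n(u)+e_n(u).
\]
\end{lemma}
\begin{proof}
Pair \eqref{xrda} with $u-x_{n+1}$ and use the identities
\begin{align*}
\langle\nabla\phi(x_{n+1})-\nabla\phi(x_n),u-x_{n+1}\rangle&=D_\phi(u,x_n)-D_\phi(u,x_{n+1})-D_\phi(x_{n+1},x_n),\\
\gamma_i\langle h_i,u-x_{n+1}\rangle&=\gamma_i\big(G(u)-G(x_{n+1})\big)-B_i(u)+B_i(x_{n+1})\qquad(i=n,n+1).
\end{align*}
Since $\gamma_{n+1}-(1-\mu_n)\gamma_n=s_n$ and $B_n(x_{n+1})\ge0$, we obtain, with $t=\|x_{n+1}-x_n\|$,
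\[
s_n\big(G(x_{n+1})-G(u)\big)+W_{n+1}(u)\le W_n(u)-\mu_nB_n(u)-\tfrac12t^2+s_n\langle g_n,u-x_{n+1}\rangle .
\]
Convexity and the Lipschitz property of $F$ give
\[
\langle g_n,u-x_{n+1}\rangle\le F(u)-F(x_{n+1})+2Mt+\langle\zeta_n,u-x_n\rangle .
\]
It remains to use $2Ms_nt-\frac12t^2\le2M^2s_n^2$.
\end{proof}

To reach the last iterate we use the moving comparison point of Zamani and Glineur \cite{ZG}, which Liu and Zhou \cite{LiuZhou} extended to stochastic composite mirror descent. We need a second moment version. Put $T_n=s_n+\dots+s_N$.

\begin{lemma}\label{last}
For $1\le m\le N$,
\[
\E(\Delta_{N+1}^2\mid\cF_m)^{1/2}\le\frac{W_m(z_m)}{T_m}+3M^2\sum_{n=m}^N\frac{s_n^2}{T_n}.
\]
\end{lemma}
\begin{proof}
Let $u_m=z_m$ and $u_{n+1}=(T_{n+1}u_n+s_nx_{n+1})/T_n$, so that $u_n$ is $\cF_n$-measurable. Put $P_n=f(u_n)-f^*+W_n(u_n)/T_n$ for $n\le N$, and $P_{N+1}=\Delta_{N+1}$. Convexity and $W_{n+1}(x_{n+1})=0$ give
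\[
T_n(P_{n+1}+f^*)\le T_{n+1}f(u_n)+s_nf(x_{n+1})+W_{n+1}(u_n).
\]
This also holds for $n=N$, with $T_{N+1}=0$. By Lemma \ref{onestep},
\[
0\le P_{n+1}\le P_n+v_n+\frac{s_n}{T_n}\langle\zeta_n,u_n-x_n\rangle,\qquad v_n=\frac{2M^2s_n^2}{T_n}.
\]
Given $\cF_n$, the inner product has mean zero and variance at most $M^2\|u_n-x_n\|^2\le2M^2T_nP_n$. Hence
\[
\E(P_{n+1}^2\mid\cF_n)\le(P_n+v_n)^2+v_nP_n\le\big(P_n+\tfrac32v_n\big)^2 .
\]
Minkowski's inequality, conditionally on $\cF_m$, and induction on $n$ complete the proof.
\end{proof}

\section{Extended Regularized Dual Averaging with a Bounded Backward Step}\label{main}
Lemma \ref{last} with $m=1$ gives at best the rate $N^{-1/2}$. To improve on this, we must make $W_m(z_m)$ small at a later time $m$. Growth of $f$ controls the part $D_\phi$ of $W_m$, but it does not control $B_m$, which is the method's memory of old subgradients. With a backward step of size $\Gamma$, this memory fades once the forward steps add up to a large multiple of $\Gamma$. We therefore run the method in stages whose total step lengths are halved until they reach $\Gamma$.

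Fix $N$ and $\Gamma>0$, and let $K$ be the least positive integer with $2^K\Gamma\ge R\sqrt N/M$. For $1\le k\le K$ put
\begin{equation}\label{schedule}
\omega_k=\frac1{(k+4)^2}+\frac1{(K+5-k)^2}+\frac1{2K},\qquad n_k=\Big\lfloor\frac{N\omega_k}{2}\Big\rfloor,\qquad \eta_k=\frac{2^k\Gamma}{n_k}.
\end{equation}
The stages are run in the order $k=K,K-1,\dots,1$, and stage $k$ consists of $n_k$ steps with $s_n=\eta_k$. Since $\sum_k\omega_k\le1$, there remain $n_0\ge N/2$ steps. For these we use the linear decay of \cite{ZG},
\begin{equation}\label{final}
s_{N+1-i}=\frac{2\Gamma i}{n_0(n_0+1)},\qquad i=n_0,\dots,1 .
\end{equation}
This is a single run of \eqref{xrda}, with no restarts or averaging, and its parameters depend only on $N$, $\Gamma$ and $R/M$. The noise in stage $k$ has size $\theta_k=M^2\eta_k$ in function value and $\rho_k=M\eta_k\sqrt{n_k}$ in distance. Our main result says that stage $k$ is forgotten if $f$ rises by much more than $\theta_k$ over the distance $\rho_k$.

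\begin{theorem}\label{upper}
There is an absolute constant $C_0$ with the following property. Let $N\ge C_0K$, let $s_n$ be given by \eqref{schedule} and \eqref{final}, and let $\mu_n$ be any $\Gamma$-admissible sequence. Then
\begin{equation}\label{master}
\E f(x_{N+1})-f^*\le C\,\frac{\Gamma M^2}{N}+C\sum_{k=1}^K\theta_k\exp\Big(-c\,\frac{\psi(\rho_k)}{\theta_k}\Big).
\end{equation}
In particular, for every problem,
\begin{equation}\label{worst}
\E f(x_{N+1})-f^*\le C\Big(\frac{\Gamma M^2}{N}+\frac{MR}{\sqrt N}\Big).
\end{equation}
If \eqref{growth} holds for some $p>1$, then, with $\Gamma_*=N\cE_N/M^2$,
\begin{equation}\label{fast}
\E f(x_{N+1})-f^*\le C_p\Big(\frac{\Gamma M^2}{N}+\Lambda^\beta\cE_N\Big),\qquad
\Lambda=\min\Big\{K,\ \log^2\Big(2+\frac{\Gamma_*}{\Gamma}\Big)\Big\}.
\end{equation}
\end{theorem}

For $\Gamma\le R\sqrt N/M$, the bound \eqref{worst} is the rate of \cite{SX}, now for the last iterate and without the assumption $x_1\in\arg\min G$. For $\Gamma\ge\Gamma_*$, the factor $\Lambda$ is bounded. For $p=2$ we have $\Gamma_*=1/\kappa$, so every fixed $\Gamma$ gives
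\[
\E f(x_{N+1})-f^*\le\frac{CM^2}{N}\Big(\Gamma+\frac1\kappa\log^2\Big(2+\frac1{\kappa\Gamma}\Big)\Big).
\]

The proof rests on a contraction property of one stage. When the minimizer is not unique, the nearest minimizer moves during the run, and $B_n$ may be large at the new one. We therefore control $W_n$ on all of $Z$ at once, through the event
\[
\cL_n(r)=\big\{W_n(u)\le r^2+4\|u-z_n\|^2\ \text{ for all }u\in Z\big\}.
\]
We use the maximal Azuma inequality in the form due to Pinelis \cite[Theorem 3.5]{Pin}: if $Y$ is a martingale in a separable Hilbert space which starts at $0$ and has $b$ increments of norm at most $\lambda$, then
\begin{equation}\label{azuma}
\Prob\big(\max_n\|Y_n\|\ge t\big)\le2\exp\big(-t^2/(2b\lambda^2)\big).
\end{equation}

\begin{lemma}\label{contract}
Let $\epsilon=10^{-5}$ and let $\mu_n$ be $\Gamma$-admissible. Suppose that $s_n=\eta$ for $m\le n<m'=m+b$, and put $\tau=b\eta$ and $\rho=M\eta\sqrt b$. Let $r>0$, and assume that
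\begin{equation}\label{conds}
\Gamma+\eta\le\epsilon^2\tau,\qquad \tau\psi(\epsilon r)\ge5r^2 .
\end{equation}
Then on the event $\cL_m(r)$ we have $\Prob\big(\cL_{m'}(r/6)^c\mid\cF_m\big)\le Ce^{-cr^2/\rho^2}$.
\end{lemma}
\begin{proof}
We may assume $4\rho^2\le\epsilon r^2$, since otherwise the claim is trivial for large $C$. Condition on $\cF_m$, assume $\cL_m(r)$, and write $z=z_m$, so that $W_m(z)\le r^2$.

\emph{Controlling the noise.} For $m\le n\le m'$ let
\[
Y_n=\sum_{i=m}^{n-1}\eta\langle\zeta_i,z-x_i\rangle\mathbf 1\{\|z-x_i\|\le2r\},\qquad Y_n'=\sum_{i=m}^{n-1}\eta\zeta_i .
\]
Their increments are bounded by $4M\eta r$ and $2M\eta$. By \eqref{azuma}, outside an event of probability $4e^{-cr^2/\rho^2}$ we have $\max_n|Y_n|\le\epsilon r^2/4$ and, in the Euclidean case, also $\max_n\|Y_n'\|\le\epsilon r/2$. We show that these bounds imply $\cL_{m'}(r/6)$. The rest of the argument is deterministic.

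If $W_i(z)\le2r^2$ for $m\le i<n$, then all the indicators in $Y_n$ equal $1$, and Lemma \ref{onestep} gives $W_n(z)\le r^2+2\rho^2+Y_n\le2r^2$. By induction, $\|x_n-z\|\le2r$ for $m\le n\le m'$. Consequently, for every interval $J\subset[m,m')$,
\begin{equation}\label{noise}
\Big|\sum_{n\in J}e_n(u)\Big|\le\epsilon r\,(r+\|u-z\|).
\end{equation}
This holds for $u=z$ in the general case and for all $u$ in the Euclidean case. Summing Lemma \ref{onestep} at $u=z$ now gives
\begin{equation}\label{energy}
\sum_{n=m}^{m'-1}\big(\eta\Delta_{n+1}+\mu_nB_n(z)\big)+W_{m'}(z)\le2r^2 .
\end{equation}

\emph{The general case.} For $m<n<m'$ we have $\mu_n\ge\eta/(\Gamma+\eta)\ge\eta/(\epsilon^2\tau)$. The last quantity is at most $1$, so \eqref{energy} yields
\[
\eta\sum_{n=m+1}^{m'}\Big(\Delta_n+\frac{B_n(z)}{\epsilon^2\tau}\Big)\le2r^2 .
\]
Hence some $a\in(m,m']$ has $\Delta_a\le2r^2/\tau$ and $B_a(z)\le2\epsilon^2r^2$. By \eqref{conds}, $d(x_a)<\epsilon r$, and so $W_a(z)\le3\epsilon^2r^2$. Lemma \ref{onestep} and \eqref{noise} then give $W_{m'}(z)\le3\epsilon^2r^2+\epsilon r^2\le r^2/36$, as required.

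\emph{The Euclidean case.} By \eqref{energy}, some $a$ with $m<a\le m+\lceil b/2\rceil$ has $\Delta_a\le4r^2/\tau$. Put $z'=z_a$. Then $\|x_a-z'\|<\epsilon r$ by \eqref{conds}, and $\|z'-z\|\le\|x_a-z\|\le2r$ because the projection onto $Z$ is nonexpansive. Let $j=a+\lceil\epsilon b\rceil$. Since $b\ge\epsilon^{-2}$, we have $j\le m'$ and $\epsilon\tau\le(j-a)\eta\le2\epsilon\tau$.

We first show that the iterates barely move between times $a$ and $j$. As in \cite{SZ}, we compare with an earlier iterate. Lemma \ref{onestep} and \eqref{noise} at $u=x_a$ give
\[
\tfrac12\|x_n-x_a\|^2\le W_n(x_a)\le2\epsilon\tau\Delta_a+3\epsilon r^2\le11\epsilon r^2\qquad(a\le n\le j).
\]
Thus $\|x_n-z'\|^2\le45\epsilon r^2$, and for every $u$,
\begin{equation}\label{near}
D_\phi(u,x_n)\le\|u-z'\|^2+45\epsilon r^2\qquad(a\le n\le j).
\end{equation}

Now fix $u\in Z$ and put $Q=r^2+\|u-z'\|^2$. The right side of \eqref{noise} is at most $4\epsilon Q$. By $\cL_m(r)$ and Lemma \ref{onestep},
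\[
W_a(u)\le r^2+4\|u-z\|^2+4\epsilon Q\le34Q .
\]
Since $u$ is a minimizer, Lemma \ref{onestep} also gives
\[
W_{n+1}(u)\le(1-\mu_n)W_n(u)+\mu_nD_\phi(u,x_n)+e_n(u).
\]
Iterating, with $\pi_n=\prod_{n<i<j}(1-\mu_i)$, we find
\begin{equation}\label{unroll}
W_j(u)\le\pi_{a-1}W_a(u)+\sum_{n=a}^{j-1}\pi_n\mu_nD_\phi(u,x_n)+\sum_{n=a}^{j-1}\pi_ne_n(u).
\end{equation}
The bound on the backward step makes the first term small. Indeed, the recursion for $\gamma_n$ shows that
\[
\epsilon^2\tau\ge\Gamma+\eta\ge\gamma_j\ge\sum_{n=a}^{j-1}\pi_n\eta\ge\pi_{a-1}\epsilon\tau ,
\]
so $\pi_{a-1}\le\epsilon$. In the second term, the weights $\pi_n\mu_n=\pi_n-\pi_{n-1}$ sum to at most $1$, and we apply \eqref{near}. Since $\pi_n$ is nondecreasing and $\pi_{j-1}=1$, the third term is a convex combination of the sums $\sum_{n=i}^{j-1}e_n(u)$, so it is at most $4\epsilon Q$. Passing from $j$ to $m'$ by Lemma \ref{onestep} adds at most another $4\epsilon Q$. With $\delta=87\epsilon$, we conclude that
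\[
W_{m'}(u)\le\|u-z'\|^2+\delta Q\le\delta r^2+2\|u-z'\|^2\qquad(u\in Z).
\]
Taking $u=z'$ gives $\|z_{m'}-z'\|^2\le\|x_{m'}-z'\|^2\le2\delta r^2$. Therefore $W_{m'}(u)\le9\delta r^2+4\|u-z_{m'}\|^2$ on $Z$, and $9\delta<1/36$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $C_0$ so that $n_k\ge N/(4K)-1\ge2\epsilon^{-2}$. We have $N\omega_k/3\le n_k\le N\omega_k/2$ and
\begin{equation}\label{slow}
\omega_j/\omega_k\le(1+|j-k|/5)^2 .
\end{equation}
It follows that $2/3\le n_{k+1}/n_k\le3/2$ for $1\le k<K$, and that $n_1,n_K\ge N/75$. Hence
\begin{equation}\label{ratios}
\frac43\le\frac{\theta_{k+1}}{\theta_k}\le3,\qquad 1\le\frac{\rho_{k+1}}{\rho_k}\le3,\qquad \frac{4\Gamma}N\le\eta_1\le\frac{150\Gamma}N,\qquad\rho_K\ge R .
\end{equation}

Let $m_k$ be the first index of stage $k$, and let $\tau_k=2^k\Gamma$, so that $\tau_k\theta_k=\rho_k^2$. During stage $k$ we have $T_n\ge\tau_k/2$, so this stage contributes at most $2\eta_k$ to $\sum s_n^2/T_n$. The steps \eqref{final} contribute at most $4\Gamma/(n_0+1)\le2\eta_1$. By \eqref{ratios}, $\sum_{n\ge m_k}s_n^2/T_n\le10\eta_k$. Since $T_{m_k}\ge\tau_k$, Lemma \ref{last} shows that for $L\ge1$,
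\begin{equation}\label{fallback}
\E(\Delta_{N+1}^2\mid\cF_{m_k})^{1/2}\le31L\theta_k\qquad\text{on }\cL_{m_k}(\sqrt L\rho_k).
\end{equation}

Let $k_0$ be the least integer with $2^{k_0}\ge2\epsilon^{-2}$. Every stage $k>k_0$ satisfies the first condition in \eqref{conds}. Put $H_k=1$ for $k\le k_0$ and $H_k=\max\{1,\psi(\rho_k)/(5\theta_k)\}$ for $k>k_0$, and define
\[
L_k=\min_{1\le j\le k}4^{k-j}H_j,\qquad r_k=\sqrt{L_k}\,\rho_k,\qquad \cA_k=\cL_{m_k}(r_k),\qquad\cA_0=\emptyset .
\]
Then $1\le L_k<\infty$, $L_k\le H_k$, and $r_k\le6r_{k-1}$ for $k\ge2$. The event $\cA_K$ is certain, because $r_K\ge R$ and $W_1(u)\le d(x_1)^2+\|u-z_1\|^2$ on $Z$. We claim that
\begin{equation}\label{failure}
\Prob(\cA_{k-1}^c\mid\cF_{m_k})\le Ce^{-cL_k}\qquad\text{on }\cA_k .
\end{equation}
This is trivial if $L_k<\epsilon^{-2}$. Otherwise $H_k>1$, so $k>k_0$, and also $\epsilon r_k\ge\rho_k$. Then $\tau_k\psi(\epsilon r_k)\ge5\tau_k\theta_kL_k=5r_k^2$, and \eqref{failure} follows from Lemma \ref{contract}.

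The events $\cA_k\setminus\cA_{k-1}$, $1\le k\le K$, cover the probability space. By the conditional Cauchy--Schwarz inequality, \eqref{fallback} and \eqref{failure},
\[
\E\Delta_{N+1}\le\sum_{k=1}^K31L_k\theta_k\big(Ce^{-cL_k}\big)^{1/2}\le C\sum_{k=1}^K\theta_ke^{-cL_k}.
\]
For each $k$ there is a $j\le k$ with $L_k=4^{k-j}H_j\ge\frac12(4^{k-j}+H_j)$, and $\theta_k\le3^{k-j}\theta_j$. Thus
\[
\E\Delta_{N+1}\le C\sum_{j=1}^K\theta_je^{-cH_j}\sum_{i\ge0}3^ie^{-c4^i}\le C\sum_{j=1}^K\theta_je^{-cH_j}.
\]
The terms with $j\le k_0$ total at most $C\Gamma M^2/N$, which proves \eqref{master}. The bound \eqref{worst} follows from $\sum_k\theta_k\le4\theta_K\le300M^2\tau_K/N$ and $\tau_K\le2\max\{\Gamma,R\sqrt N/M\}$.

It remains to prove \eqref{fast}. By \eqref{worst} we may assume $\Gamma\le R\sqrt N/M$, and then $\rho_k\le\rho_K\le18R$. Put $\lambda_k=\theta_k/\cE_{n_k}$, with $\cE_{n_k}$ as in \eqref{EN}. Since $\rho_k=\theta_k\sqrt{n_k}/M$, the growth condition gives
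\[
\psi(\rho_k)/\theta_k\ge\kappa(\rho_k/18)^p/\theta_k=18^{-p}\lambda_k^{p-1}.
\]
Let $l$ be the largest index with $\lambda_l\le1$, or $l=1$ if there is none. As a function of $k$, $\lambda_k$ is proportional to $2^kn_k^{\beta-1}$. For $k>l$, comparison with $\lambda_{l+1}>1$ through \eqref{slow} therefore gives $\lambda_k\ge c_p(3/2)^{k-l}$. Hence the sum in \eqref{master} is at most
\[
4\theta_l+\theta_l\sum_{i\ge1}3^i\exp\big(-c_p(3/2)^{i(p-1)}\big)\le C_p\theta_l .
\]
If no index has $\lambda_k\le1$, then $\theta_l=\theta_1\le150\Gamma M^2/N$ and we are done. Otherwise
\[
\frac{2^l\Gamma M^2}{N}\le\theta_l\le\cE_{n_l}\le C_p\,\omega_l^{-\beta}\cE_N\le C_p\min\{K,l^2\}^\beta\cE_N .
\]
Comparing the two ends gives $2^l\le C_pl^{2\beta}\Gamma_*/\Gamma$, so $l\le C_p\log(2+\Gamma_*/\Gamma)$. Thus $\theta_l\le C_p\Lambda^\beta\cE_N$, and \eqref{fast} follows.
\end{proof}

\section{Lower Bounds and Comparison with RDA}\label{lower}
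We now show that the term $\Gamma M^2/N$ is unavoidable. Let $\mathcal P(M,R,\kappa,p)$ be the class of Euclidean problems with samples bounded by $M$, $d(x_1)\le R$, and growth \eqref{growth}. All the examples below also satisfy the condition $x_1\in\arg\min G$ of \cite{SX}.

In our basic example, oscillations in one coordinate bias the subgradients in a second coordinate, and a large backward step remembers this bias. For $a>0$ and $x=(y,w)\in\mathbb R^2$, let
\begin{equation}\label{example}
F_a(y,w)=|y|+\tfrac18(a-w)+\max\{0,|y|+w-a\},\qquad x_1=(a,0),
\end{equation}
and let $G_a$ be the indicator function of the strip $0\le w\le a$. The unique minimizer is $(0,a)$, the minimum is $0$, and on the strip
\begin{equation}\label{sharp}
F_a(y,w)\ge|y|+\tfrac18(a-w)\ge\tfrac18d(x).
\end{equation}
Call a point \emph{inner} if $|y|+w<a$ and \emph{outer} otherwise. With $\sgn0=1$, the oracle returns the exact subgradient $(\sgn y,-\frac18)$ at inner points and $(2\sgn y,\frac78)$ at outer points.

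\begin{lemma}\label{stuck}
Run XRDA on \eqref{example} with any parameters, and write $x_i=(y_i,w_i)$. If $n\le N$ and $\gamma_{n+1}/\alpha_{n+1}\ge16aN$, then $w_{n+1}=0$ or $|y_{n+1}|>a$. If in addition all $\mu_i=0$ and the $s_i$ are nonincreasing, then $w_{n+1}=0$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_{n+1}$, $\gamma=\gamma_{n+1}$ and $\pi_i=\prod_{i<j\le n}(1-\mu_j)$, so that $\gamma=\sum_{i\le n}\pi_is_i$. Let $\Omega$ be the part of this sum over indices $i$ for which $x_i$ is outer. We first show that
\begin{equation}\label{outer}
\gamma-\Omega\le4\alpha aN+3\Omega
\end{equation}
if either $|y_{n+1}|\le a$ or the additional hypothesis holds.

The first coordinate of $h_i$ is zero. By \eqref{xrda}, the quantity $U_i=\alpha_i(y_i-a)$ therefore changes by $\pm s_i$ at an inner index and by $\pm2s_i$ at an outer index. Also $|U_i|\le2\alpha a$ whenever $|y_i|\le a$, and in particular at inner indices. For an inner index $i\le n$, let $i'$ be the next inner index in $(i,n]$, or $n+1$ if there is none. If $|y_{i'}|\le a$, then $s_i\le4\alpha a+2\sum_{i<j<i'}s_j$. Since $\pi_i\le\pi_j\le1$ for $j>i$, this gives
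\[
\pi_is_i\le4\alpha a+2\sum_{i<j<i'}\pi_js_j .
\]
If $|y_{n+1}|\le a$, this holds for every inner index, and summing gives \eqref{outer}. Under the additional hypothesis it holds for all but possibly the last inner index. That index contributes $s_i\le s_1\le\Omega$, because $x_1$ is outer. So \eqref{outer} holds in both cases, and $\Omega\ge\gamma/4-\alpha aN$.

Now let $q_i=\alpha_iw_i+\gamma_ih_i^w$, where the superscript denotes the second coordinate. Then $q_1=0$, and \eqref{xrda} reads
\[
q_{i+1}=(1-\mu_i)q_i+\mu_i\alpha_iw_i-s_ig_i^w .
\]
Using $\sum_i\pi_i\mu_i\le1$ and $\alpha_iw_i\le\alpha a$, we obtain
\[
q_{n+1}\le\alpha a+\gamma/8-\Omega\le\alpha a(N+1)-\gamma/8\le0 .
\]
If $w_{n+1}$ were positive, we would have $h_{n+1}^w\ge0$ and hence $q_{n+1}>0$. Thus $w_{n+1}=0$.
\end{proof}

Define
\[
\mathcal R_N(\Gamma)=\inf\ \sup_{\mathcal P(M,R,\kappa,p)}\big(\E f(x_{N+1})-f^*\big).
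\]
The infimum is over all rules for choosing $s_n,\mu_n,\alpha_n$ whose final backward step always satisfies $\gamma_{N+1}/\alpha_{N+1}\ge\Gamma$. A rule may use $N$, the constants of the class, $G$, $x_1$ and the samples observed so far.

\begin{theorem}\label{exact}
Let $p>1$, $\kappa R^{p-1}\le M/24$ and $N\ge\max\{C_p,\ M^2/(\kappa R^{p-1})^2\}$. Then for all $0<\Gamma\le RN/M$,
\[
c_p\Big(\cE_N+\frac{\Gamma M^2}{N}\Big)\le\mathcal R_N(\Gamma)\le C_p\Big(\cE_N+\frac{\Gamma M^2}{N}\Big).
\]
\end{theorem}

Thus XRDA can attain the black-box rate precisely when its backward step is $O(\Gamma_*)$. Here $\Gamma_*$ is proportional to $N^{(p-2)/(2p-2)}$, so under quadratic growth the largest such backward step is of constant order.

\begin{proof}
For the upper bound, use \eqref{schedule} and \eqref{final} with $\Gamma'=\max\{2\Gamma,\Gamma_*\}$ in place of $\Gamma$, and use \eqref{rule} with $2\Gamma$ in place of $\Gamma$. This sequence $\mu_n$ is $\Gamma'$-admissible, and $\gamma_{N+1}\ge\Gamma$ by \eqref{gammalow}. Since
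\[
\frac{R\sqrt N}{M\Gamma_*}=\Big(\frac{\kappa R^{p-1}\sqrt N}{M}\Big)^{\frac1{p-1}},
\]
we have $K\le1+\log_2N/(2p-2)$. Hence $N\ge C_0K$ once $N\ge C_p$, and \eqref{fast} gives the claim.

For the term $\Gamma M^2/N$ in the lower bound, take $a=\Gamma M/(48N)$ and multiply $F_a$ and its subgradients by $M/3$. The subgradients now have norm at most $M$, $d(x_1)=\sqrt2a\le R$, and $\psi(r)\ge Mr/24$ by \eqref{sharp}. So the problem lies in the class. The scaling has the same effect on the iterates as multiplying all $s_n$ and $\gamma_n$ by $M/3$. Since $\Gamma M/3=16aN$, Lemma \ref{stuck} and \eqref{sharp} give
\[
\Delta_{N+1}\ge\frac M3\cdot\frac a8=\frac{\Gamma M^2}{1152N}.
\]

The term $\cE_N$ comes from the standard two-point argument; compare \cite{RS}. Let $\nu=M/(4\sqrt N)$ and $b=\frac12(\nu/\kappa)^{1/(p-1)}\le R$. On $\mathbb R$, take $F_\pm(x)=\pm\nu x$ and $x_1=0$, and let $G$ be the indicator function of $[-b,b]$. Let the samples take the values $M$ and $-M$, with mean $\pm\nu$. Both problems lie in the class, since $\nu r\ge\kappa r^p$ for $r\le2b$. The Kullback--Leibler divergence between the two laws of $(g_1,\dots,g_N)$ is
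\[
N\,\frac\nu M\log\frac{M+\nu}{M-\nu}\le\frac{3N\nu^2}{M^2}=\frac3{16}.
\]
By Pinsker's inequality their total variation distance is less than $1/2$. On one of the two problems we therefore have $\Delta_{N+1}\ge\nu b$ with probability at least $1/4$, and $\nu b/4=c_p\cE_N$.
\end{proof}

Theorem \ref{exact} leaves open whether RDA could be optimal with steps small enough to keep $\gamma_{N+1}/\alpha_{N+1}\le\Gamma_*$. It cannot, because RDA with a small backward step remains biased toward $x_1$.

\begin{theorem}\label{rda}
Let $p>1$, $N\ge1$ and $\kappa_p=2^{-p}/(8p)$. There is a problem in $\mathcal P(3,2,\kappa_p,p)$, posed on $\mathbb R^3$ with exact subgradients, on which RDA satisfies
\[
\min_{n\le N+1}f(x_n)-f^*\ge c_pN^{-\frac p{2p-1}}
\]
for all $s_n>0$ and all nondecreasing $\alpha_n>0$. If the $s_n$ are nonincreasing, as in \cite{SX}, the same lower bound holds at every convex combination of $x_1,\dots,x_{N+1}$.
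\end{theorem}
\begin{proof}
Let $\Gamma=N^{(p-1)/(2p-1)}$ and $a=\Gamma/(16N)$. For $x=(y,w,v)$ put
\[
F(x)=F_a(y,w)-v,\qquad G(x)=G_a(y,w)+v+\tfrac1p|1-v|^p,\qquad x_1=(a,0,0).
\]
The minimizer is $(0,a,1)$, $f^*=0$, $d(x_1)\le2$, and the subgradients have norm at most $3$. By \eqref{sharp},
\begin{equation}\label{flow}
f(x)\ge|y|+\tfrac18(a-w)+\tfrac1p|1-v|^p .
\end{equation}
Hence $\psi(r)\ge\min\{r/16,(r/2)^p/p\}\ge\kappa_pr^p$ for $r\le2$, so the problem lies in the class.

Let $b_n=\gamma_n/\alpha_n$. Since all $\mu_i=0$, summing the third coordinate of \eqref{xrda} gives
\[
v_n=b_n\sgn(1-v_n)\,|1-v_n|^{p-1}.
\]
Thus $0\le v_n<1$. If $b_n\le\Gamma$, then either $v_n\le\frac12$ or $(1-v_n)^{p-1}\ge1/(2\Gamma)$. In both cases
\[
1-v_n\ge\delta:=\tfrac12(2\Gamma)^{-1/(p-1)}.
\]
If $b_n>\Gamma$, Lemma \ref{stuck} applies to the first two coordinates. By \eqref{flow}, every iterate therefore has $f(x_n)\ge\min\{a/8,\delta^p/p\}$.

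If the $s_n$ are nonincreasing, then every iterate has $w_n=0$ or $1-v_n\ge\delta$. In a convex combination, one of these two kinds of iterate carries at least half the weight. Since $w_n\le a$ and $v_n\le1$ for all $n$, the combination has $a-w\ge a/2$ or $1-v\ge\delta/2$. Its value is thus at least $\min\{a/16,(\delta/2)^p/p\}$. Finally, both $a$ and $\delta^p$ are at least $c_pN^{-p/(2p-1)}$.
\end{proof}

The problem in Theorem \ref{rda} does not depend on the parameters, so even tuning them in hindsight does not help. Table \ref{summary} summarizes the case of quadratic growth.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Bound in \cite{SX} (averaged iterate) & This paper (last iterate)\\
\hline
XRDA, fixed backward step & $O(N^{-1/2})$ & $\Theta(N^{-1})$\\
XRDA, backward step $1\le\Gamma\le\sqrt N$ & $O(N^{-1/2})$ & $\Theta(\Gamma/N)$\\
RDA & $O(N^{-1/2})$ & $\Omega(N^{-2/3})$\\
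\hline
\end{tabular}
\caption{Worst-case error under quadratic growth, with the best choice of the remaining parameters.}
\label{summary}
\end{table}

\section{Conclusion}
We have replaced the $N^{-1/2}$ bound for XRDA by a last-iterate bound that improves with the growth of the objective, and we have shown that a backward step of size $\Gamma$ costs $\Theta(\Gamma M^2/N)$ in the worst case. XRDA attains the optimal rate for every order of growth $p>1$, while RDA attains it for none.

Unlike the theorem of \cite{SX}, our upper bound uses the horizon $N$. For the last iterate of stochastic gradient descent, no predetermined horizon-free step sizes attain even the rate $N^{-1/2}$ \cite{KS}. Our constants are large and have not been optimized, and we do not claim that the factor $\Lambda$ in \eqref{fast} is the best possible when $\kappa$ and $p$ are unknown. Finally, the example \eqref{example} has a nonsmooth loss. Whether a large backward step is cheaper for smooth losses remains open.

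\end{document}
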